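# The focused information criterion and the efficiency bound for autoregressive order selection

Claude

*Autonomous unpublished manuscript*

SUMMARY

Order selection for autoregressions of infinite order is usually judged against Shibata's bound, the prediction error of the best fixed order, which AIC attains. We ask what can be gained by letting the order depend on the focus, namely the conditional mean at the forecast origin. Selectors that ignore the origin cannot pass Shibata's bound, and the classical focused information criterion FIC misses it by an unbounded factor. Nevertheless, the bound does not hold for focused selection. Any forecast of comparable accuracy is reproduced, to first order, by the least squares forecast of one suitably selected order. From this we construct a data-driven FIC based on $M$-estimators. It is asymptotically no worse than Shibata's bound, and is better by an explicit factor under algebraic decay or, for non-Gaussian innovations, exponential decay. Finally, we find the exact asymptotic minimax risk of order selection over Sobolev classes. It equals the minimax risk over all forecasts and is governed by the Fisher information of the innovations, although every candidate model is fitted by least squares.

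## 1. INTRODUCTION

The FIC of Claeskens and Hjort (2003) rests on the idea that a model should be chosen for the quantity to be estimated. In time series, that quantity is typically the conditional mean of the next observation. Versions of FIC for this focus are due to Claeskens et al. (2007) and Rohan and Ramanathan (2011); see Claeskens and Hjort (2026) for a review. Pandhare and Ramanathan (2018) extended the criterion to $M$-estimators for dependent data and applied it to asymmetric Laplace autoregressions. On the basis of local asymptotics and simulations, they argued that focusing is preferable to AIC and BIC, and that the choice of estimating function matters for selection. We examine both claims in the setting where AIC is known to be efficient.

Shibata (1980) considered a process of infinite order and the prediction of an independent copy of the series. He showed that no selector improves asymptotically on the best fixed order, and that AIC matches that order. Ing and Wei (2003, 2005) showed that AIC also matches the best fixed order when the observed series itself is predicted. Jirak and Köstenberger (2024) extended the efficiency of AIC to a much wider class of processes. For the observed series, however, the lower bound is missing. Ing and Wei (2005) gave numerical evidence that AIC falls short of the best random order, which may depend on the unknown process. To our knowledge, it has not been shown that a data-driven selector can improve on the best fixed order, and the true efficiency bound has not been found.

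We settle both questions. Viewed as a function of the order, the least squares forecast moves like a random walk with small steps. It therefore passes very close to any reasonable target, and a selector that sees the forecast origin can stop it there (Theorem 1). A selector that does not see the origin obeys Shibata's bound. The classical FIC sees the origin, but aims at the noisy forecast of the widest model and inherits its rate (Theorem 2). Aiming at a regularized $M$-estimate gives a selector that beats Shibata's bound (Theorem 3 and Corollary 1) and leads to the exact minimax risk (Theorem 4).

Several ingredients are borrowed. Choosing the candidate nearest to a reference forecast is the Bayesian rule of San Martini and Spezzaferri (1984). Our reference combines the one-step $M$-estimator of Bickel (1975) with the penalized blockwise Stein rule of Cavalier and Tsybakov (2001). The advantage of averaging over selection is studied for nested regressions by Peng and Yang (2022) and Peng (2023), and averaging of autoregressions by Liao et al. (2021). The minimax constant has the form found by Pinsker (1980), and the lower bound adapts the van Trees argument (Gill and Levit, 1995). What is new is that selecting one least squares fit secures all these gains, for prediction of the observed series.

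## 2. PRELIMINARIES

### 2·1. *Notations and assumptions*

We observe $X_1,\dots,X_n$ from the stationary process
$$X_{t+1}=\mu_t+\varepsilon_{t+1},\qquad \mu_t=\sum_{j\ge1}a_jX_{t+1-j}.$$
Let $\mathscr F_t=\sigma(\varepsilon_s,s\le t)$. The focus is $\mu_n$, and the risk of a forecast $g$ is
$$R_n(g)=E(X_{n+1}-g)^2-\sigma^2=E(g-\mu_n)^2.$$

*Assumption* 1 (*A1*). The $\varepsilon_t$ are independent with a common bounded density $f$, mean zero, variance $\sigma^2$ and finite moments of all orders.

*Assumption* 2 (*A2*). The function $1-\sum a_jz^j$ has no zero in $|z|\le1$. With $\sum_{j\ge0}c_jz^j$ denoting its reciprocal, $\sum j|a_j|\le M$ and $\sum(1+j)|c_j|\le M$.

Let $\mathscr A(M)$ be the class of such sequences $a$. Unless stated otherwise, $a$ may vary with $n$ within this class.

Let $z_{t,1},z_{t,2},\dots$ be the Gram–Schmidt orthonormalization of $X_t,X_{t-1},\dots$ in $L^2$. Put $x_t(k)=(X_t,\dots,X_{t-k+1})^{\rm T}$ and $z_t(k)=(z_{t,1},\dots,z_{t,k})^{\rm T}$, and use the same notation for the first $k$ coordinates of other vectors. Define
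$$\theta_j=E(\mu_tz_{t,j}),\qquad r_t^k=\sum_{j>k}\theta_jz_{t,j},\qquad B_k=E(r_t^k)^2=\sum_{j>k}\theta_j^2 .$$
Thus $\mu_t-r_t^k$ is the best linear predictor of order $k$. *Shibata's bound* is
$$L_n=\min_{k\ge1}L_n(k),\qquad L_n(k)=\sigma^2k/n+B_k .$$

*Assumption* 3 (*A3*). The largest candidate order satisfies $K=O(n^{1/3})$. There is a sequence $\rho_n\ge L_n$ with $n\rho_n\to\infty$ and $n\rho_n=o(K)$.

For $1\le k\le K$, let $\hat\mu_k$ be the forecast of $X_{n+1}$ from the least squares regression of $X_{t+1}$ on $x_t(k)$ over the *full window* $K\le t\le n-1$. A *selector* is a function $\hat k$ of the data with values in $\{1,\dots,K\}$.

We also use the *early window* $K\le t\le n-2K-1$, whose statistics are $\mathscr F_{n-2K}$-measurable. Sums over $t$ run over the window in use, and $N$ is its size. Write $z_t=z_t(K)$ and
$$G=N^{-1}\sum z_tz_t^{\rm T}=TT^{\rm T},\qquad \hat z_t=T^{-1}z_t,$$
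with $T$ lower triangular with positive diagonal. Then $\hat z_t$ is the empirical orthonormalization of $x_t(K)$, and so is observable. The leading $k\times k$ submatrices are $G_k$ and $T_k$.

Vectors carry the Euclidean norm and matrices the Frobenius norm, both written $|\cdot|$. We write $Y=O_*(c)$ if, for every $q$, $(E|Y|^q)^{1/q}\le C_qc$ for all large $n$, uniformly in $a$ and in any indices. By Hölder's inequality, such bounds may be multiplied.

### 2·2. *Discussions of assumptions*

Assumptions A1 and A2 are of the kind used by Ing and Wei (2005). By Wiener's lemma, every stable $a$ with $\sum j|a_j|<\infty$ lies in some $\mathscr A(M)$. Under A2 the eigenvalues of the autocovariance matrices are bounded away from zero and infinity. Hence
$$B_k\asymp\sum_{j>k}a_j^2\le k^{-2}\Big(\sum_{j>k}j|a_j|\Big)^2.\tag1$$
For a fixed process this gives $L_n=o(n^{-2/3})$. If the process has infinite order, then also $nL_n\to\infty$. So with $K=\lfloor n^{1/3}\rfloor$, *A3 holds with $\rho_n=L_n$ for every fixed process of infinite order*.

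The minimizer of $L_n(k)$ is at most $nL_n/\sigma^2$. Therefore
$$B_k\le L_n\quad(k\ge n\rho_n/\sigma^2),\qquad B_K\le L_n=o(K/n).\tag2$$
Assumptions A1–A3 are in force throughout.

## 3. ASYMPTOTIC THEORY

Let $e_t=e(\varepsilon_t)$ have mean zero, variance $v$ and finite moments of all orders, and put $\xi^e=N^{-1/2}\sum z_te_{t+1}$. We write $\xi$ for this vector when $e_t=\varepsilon_t$ and the window is the early one. A subscript $I\subset\{1,\dots,K\}$ selects coordinates, and $|I|$ is their number. The first lemma is proved in the Appendix.

LEMMA 1. *The following hold for either window.*

(i) *A linear combination $W$ of the innovations is $O_*\{(EW^2)^{1/2}\}$, and $|z_{t,I}|^2=|I|+O_*(|I|^{1/2})$. If $W_t$ is a stationary linear process in the innovations, the sum of $z_t(k)W_t-E\{z_t(k)W_t\}$ over $l$ consecutive times is $O_*\{(klEW_t^2)^{1/2}\}$.*

(ii) *The matrices $G_k^{\pm1}$ and $T_k^{\pm1}$ differ from the identity by $O_*(kn^{-1/2})$.*

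(iii) *The vector $\bar z_t=E(z_t\mid\mathscr F_{t-2K})$ is $O_*(K^{-1/2})$, and $z_t-\bar z_t$ is independent of $\mathscr F_{t-2K}$. If $V=O_*(c)$ is $\mathscr F_{t-2K}$-measurable, then $V^{\rm T}z_t=O_*(c)$. Moreover, with $\mathscr F=\mathscr F_{n-2K}$, every $\mathscr F$-measurable $V$ satisfies*
$$\big|E\{(V^{\rm T}z_n-r_n^K)^2\mid\mathscr F\}-|V|^2-E\{(r_n^K)^2\mid\mathscr F\}\big|\le\zeta_n(|V|^2+B_K),\tag3$$
*where $\zeta_n=O_*(K^{-1/2})$ does not depend on $V$.*

(iv) *For nonrandom $u$, $u^{\rm T}\xi^e=O_*(|u|)$. Also $|\xi^e_I|^2=v|I|+O_*(|I|^{1/2})$.*

LEMMA 2. *Uniformly in $k\le K$,*
$$\hat\mu_k-\mu_n=n^{-1/2}z_n(k)^{\rm T}\xi(k)-r_n^k+O_*(n^{-1/2}).\tag4$$
*In particular, $\hat\mu_k-\mu_n=O_*\{L_n(k)^{1/2}\}$.*

*Proof.* We have $\hat\mu_k-\mu_n=z_n(k)^{\rm T}b_k-r_n^k$, where
$$b_k=G_k^{-1}h_k,\qquad h_k=N^{-1}\sum z_t(k)(\varepsilon_{t+1}+r_t^k)=O_*\{(k/n)^{1/2}\}.$$
Mark the early-window versions by a circle. The windows differ by $2K$ terms, so Lemma 1(i) and Burkholder's inequality give
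$$h_k-h_k^\circ=O_*\{(kK)^{1/2}/n\},\qquad G_k-G_k^\circ=O_*(kK^{1/2}/n).$$
Hence $b_k-b_k^\circ=O_*\{(kK)^{1/2}/n\}$, and $z_n(k)^{\rm T}(b_k-b_k^\circ)=O_*(K^{3/2}/n)=O_*(n^{-1/2})$.

By Lemma 1(i), (ii) and (1),
$$b_k^\circ-n^{-1/2}\xi(k)=O_*\{K^{3/2}/n+(kB_k/n)^{1/2}\}=O_*(n^{-1/2}).$$
This vector is $\mathscr F_{n-2K}$-measurable, so Lemma 1(iii) gives (4). The last claim follows from (4) and Lemma 1(i), (iii), (iv). □

LEMMA 3. *For either window,*
$$N^{-1}\sum\hat z_t\mu_t=\theta(K)+O_*(n^{-1/2}),\qquad N^{-1}\sum\hat z_te_{t+1}=N^{-1/2}\xi^e+O_*(n^{-1/2}).\tag5$$
*Consequently, $\hat\mu_k-\hat\mu_{k-1}=O_*(|\theta_k|+n^{-1/2})$ for $2\le k\le K$.*

*Proof.* Split the coordinates into the dyadic blocks $D=(k,k']$, namely $(0,1],(1,2],(2,4],\dots$, cut off at $K$. For $j\in D$, the series $\hat z_{t,j}$ is empirically orthogonal to $\mu_t-r_t^k$. So the $D$-part of the first sum in (5) is the $D$-part of
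$$T_{k'}^{-1}N^{-1}\sum z_t(k')r_t^k .$$
The vector $E\{z_t(k')r_t^k\}$ equals $\theta_D$ on $D$, vanishes elsewhere, and has norm at most $B_k^{1/2}$. By Lemma 1(i), (ii), the error on $D$ is $O_*(k'B_k^{1/2}n^{-1/2})$. These errors are summable, since
$$\sum_i2^iB_{2^i}^{1/2}\le C\sum_i2^i\sum_{j>2^i}|a_j|\le 2CM .$$
The second relation in (5) holds because $(T^{-1}-\mathrm{Id})N^{-1/2}\xi^e=O_*(K^{3/2}/n)$.

On the full window, $\hat\mu_k-\hat\mu_{k-1}=\hat z_{n,k}N^{-1}\sum\hat z_{t,k}X_{t+1}$. The second factor is $\theta_k+O_*(n^{-1/2})$ by (5). The first is $z_{n,k}+O_*(K^{3/2}n^{-1/2})=O_*(1)$. □

LEMMA 4. *Put $U_k=z_n(k)^{\rm T}\xi(k)/(\sigma k^{1/2})$. If $J\ge0$ is fixed, $k\to\infty$ and $2^Jk\le K$, then $(U_{2^ik})_{0\le i\le J}$ converges in distribution to a centred normal vector $(Z_i)$ with covariances $2^{-|i-i'|/2}$.*

*Proof.* Replacing $z_n$ by $z_n-\bar z_n$ changes each $U_{2^ik}$ by $O_*(K^{-1/2})$. After this change, $\sum_i\lambda_iU_{2^ik}=u^{\rm T}\xi/\sigma$ with $u$ independent of $\xi$. By Lemma 1(i), (iii),
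$$|u|^2\to\sum_{i,i'}\lambda_i\lambda_{i'}2^{-|i-i'|/2}\quad\text{in probability}.$$
For any nonrandom sequence $u$ with $|u|\to s$, the martingale $u^{\rm T}\xi/\sigma$ has conditional variance $u^{\rm T}Gu\to s^2$ in probability. It satisfies Lyapunov's condition by Lemma 1(i), and so converges to $N(0,s^2)$. Conditioning on $u$ and using the Cramér–Wold device completes the proof. □

In the next result the target is arbitrary. It may depend on the data, and on the process, in any way.

THEOREM 1. *Let $g_n$ be random variables such that $(g_n-\mu_n)^2/\rho_n$ is uniformly integrable, and let $\hat k$ minimize $|\hat\mu_k-g_n|$ over $k\le K$. Then*
$$E(\hat\mu_{\hat k}-g_n)^2=o(\rho_n),\qquad E(\hat\mu_{\hat k}-\mu_n)^2=E(g_n-\mu_n)^2+o(\rho_n).$$

*Proof.* Put $m=\lceil n\rho_n/\sigma^2\rceil$ and fix $\eta>0$. The sequence $(Z_i)$ of Lemma 4 is stationary and ergodic. So there is $J\ge1$ such that, with probability exceeding $1-\eta$, one of $Z_0,\dots,Z_J$ is above $3$ and another is below $-3$. Choose an integer $A$ such that $(J+1)/A^2\le\eta$ and $P(|g_n-\mu_n|>A\rho_n^{1/2})\le\eta$.

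Fix $H\ge1$ and put $k_h=2^{Jh}A^2m$. The ranges $(k_h,2^Jk_h]$, $1\le h\le H$, are disjoint. They lie below $K$ for large $n$, because $m=o(K)$. By (2), one of them, say $I=(k_h,2^Jk_h]$, has $\sum_{j\in I}\theta_j^2\le\rho_n/H$. Lemma 3 then gives
$$E\max_{k\in I}(\hat\mu_k-\hat\mu_{k-1})^4\le C\Big(\sum_{j\in I}\theta_j^4+\frac{|I|}{n^2}\Big)\le C\rho_n^2\{H^{-2}+o(1)\},\tag6$$
since $|I|=O(n\rho_n)$ and $n\rho_n\to\infty$. The constant $C$ does not depend on $H$.

At the $J+1$ orders $k=2^ik_h$, relation (4) reads
$$\hat\mu_k-\mu_n=\sigma(k/n)^{1/2}\{U_k+o_P(1)\}-r_n^k,\qquad \sigma(k/n)^{1/2}\ge A\rho_n^{1/2}.$$
By (2) and Chebyshev's inequality, all these $|r_n^k|$ are at most $A\rho_n^{1/2}$ with probability at least $1-\eta$. By Lemma 4, with probability at least $1-3\eta-o(1)$, one of these forecasts is therefore above $g_n$ and another is below it.

On this event the forecasts cross $g_n$ at some step $k\in I$, so $|\hat\mu_{\hat k}-g_n|$ is at most the largest step in $I$. By (6), for every $\delta>0$,
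$$\limsup P(|\hat\mu_{\hat k}-g_n|>\delta\rho_n^{1/2})\le3\eta+C\delta^{-4}H^{-2}.$$
Let $H\to\infty$ and then $\eta\to0$, to get $\hat\mu_{\hat k}-g_n=o_P(\rho_n^{1/2})$.

Finally, $|\hat\mu_{\hat k}-g_n|\le|\hat\mu_m-\mu_n|+|g_n-\mu_n|$, and the first term is $O_*(\rho_n^{1/2})$ by Lemma 2. Uniform integrability gives the first assertion, and the Cauchy–Schwarz inequality gives the second. □

*Remark* 1. For a fixed process of infinite order, take $g_n=\sum_{j\le n}a_jX_{n+1-j}$. Theorem 1 shows that the best random order, chosen with knowledge of $a$, has risk $o(L_n)$. This accounts for the numerical finding of Ing and Wei (2005).

## 4. THE FOCUSED INFORMATION CRITERION

### 4·1. *Unfocused selectors and the classical* FIC

For the focus $\mu_n$ and least squares fits, the classical criterion is, up to scaling and an additive constant,
$$\mathrm{FIC}_c(k)=(\hat\mu_k-\hat\mu_K)^2+c\,\hat\sigma^2|\hat z_n(k)|^2/N .$$
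Here the full window is used, and $\hat\sigma^2$ is the residual variance at order $K$. The value $c=2$ corresponds to formula (13) of Pandhare and Ramanathan (2018), and $c=1$ to their plug-in estimate of the squared bias. We consider the criterion at the actual forecast origin, without averaging the scores over time.

THEOREM 2. *Suppose that A3 holds with $\rho_n=L_n$.*

(i) *If $\hat k$ is a function of $X_1,\dots,X_{n-2K}$, then $\liminf R_n(\hat\mu_{\hat k})/L_n\ge1$.*

(ii) *If $\hat k$ minimizes $\mathrm{FIC}_c$ for a fixed $c>0$, and $Z\sim N(0,1)$, then*
$$\liminf\frac{nR_n(\hat\mu_{\hat k})}{\sigma^2K}\ge E(|Z|-c^{1/2})_+^2>0 .$$
*In particular, $R_n(\hat\mu_{\hat k})/L_n\to\infty$.*

*Proof.* (i) Let $V_k$ have coordinates $n^{-1/2}\xi_j$ for $j\le k$ and $-\theta_j$ for $k<j\le K$. By (4) and Lemma 1(iv),
$$\hat\mu_k-\mu_n=V_k^{\rm T}z_n-r_n^K+\Delta_k,\qquad |V_k|^2+B_K=L_n(k)+\Delta_k',$$
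where $\Delta_k=O_*(n^{-1/2})$ and $\Delta_k'=O_*(k^{1/2}/n)$. Since $nL_n(k)\ge\max(\sigma^2k,nL_n)$ and $nL_n\to\infty$, summing fourth moments over $k$ shows that
$$\max_k\Delta_k^2/L_n(k)\to0,\qquad\max_k|\Delta_k'|/L_n(k)\to0\quad\text{in mean}.$$
The vector $V_{\hat k}$ is measurable for $\mathscr F=\mathscr F_{n-2K}$. So (3) and (2) give
$$E\{(\hat\mu_{\hat k}-\mu_n)^2\mid\mathscr F\}=L_n(\hat k)\{1+o_P(1)\}-B_K+E\{(r_n^K)^2\mid\mathscr F\}\ge W_n-o_P(L_n),$$
where $W_n=L_n-B_K+E\{(r_n^K)^2\mid\mathscr F\}$. The variables $W_n/L_n$ are nonnegative, uniformly integrable and of mean one. The left side is nonnegative, so the claim follows.

(ii) The inequality $\mathrm{FIC}_c(\hat k)\le\mathrm{FIC}_c(K)$ gives
$$(\hat\mu_{\hat k}-\hat\mu_K)^2\le c\,\hat\sigma^2|\hat z_n|^2/N=\{c+o_P(1)\}\sigma^2K/n .$$
By (2), (4) and Lemma 4, $(\hat\mu_K-\mu_n)/(\sigma^2K/n)^{1/2}$ converges in distribution to $Z$. Apply the triangle inequality and Fatou's lemma. □

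### 4·2. *An* FIC *based on $M$-estimators*

Part (ii) shows that the widest model is the wrong reference. We replace it by a regularized $M$-estimate. Call $\psi$ an *estimating function* if it has bounded first and second derivatives and $\gamma=E\psi'(\varepsilon_1)>0$. Put
$$v=v(\psi)=\operatorname{var}\{\psi(\varepsilon_1)\}/\gamma^2>0 .$$
The choice $\psi(x)=x$ gives $v=\sigma^2$.

All computations in this subsection use the early window. Fit the order $K$ by least squares, with fitted values $\hat X_{t+1}$ and residuals $\hat\varepsilon_{t+1}$. Let $\bar\psi$ be the average of the $\psi(\hat\varepsilon_{t+1})$. Let $\hat\gamma$ be the larger of $1/n$ and the average of the $\psi'(\hat\varepsilon_{t+1})$. Put
$$\hat e_{t+1}=\frac{\psi(\hat\varepsilon_{t+1})-\bar\psi}{\hat\gamma},\qquad \hat v=N^{-1}\sum\hat e_{t+1}^2,\qquad y=N^{-1}\sum\hat z_t(\hat X_{t+1}+\hat e_{t+1}).$$
Thus $y$ is a one-step $M$-estimator in orthonormal coordinates.

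For $b\le K^{1/2}$, let $I_b=\{(b-1)^2+1,\dots,b^2\}$, which has $d_b=2b-1$ elements. Define
$$\tilde y_{I_b}=\Big(1-\frac{\hat\tau_b}{|y_{I_b}|^2}\Big)_+y_{I_b},\qquad\hat\tau_b=(1+b^{-1/4})\frac{d_b\hat v}{N},$$
and set the remaining coordinates of $\tilde y$ to zero. The proposed criterion is
$$\mathrm{FIC}_\psi(k)=(\hat\mu_k-\tilde\mu)^2,\qquad\tilde\mu=\tilde y^{\rm T}\hat z_n .$$
Let $\hat k_\psi$ be its minimizer. The forecast issued is the ordinary least squares forecast of order $\hat k_\psi$. No variance term is added, because the reference has already been shrunk.

Define
$$\Lambda_n(v)=\inf_{1\ge w_1\ge w_2\ge\cdots\ge0}\ \sum_{j\ge1}\{(1-w_j)^2\theta_j^2+w_j^2v/n\}.\tag7$$
Restricting the weights to $0$ and $1$ shows that $\Lambda_n(\sigma^2)\le L_n$.

THEOREM 3. *For every estimating function $\psi$,*
$$R_n(\hat\mu_{\hat k_\psi})\le\Lambda_n(v)+o(\rho_n).$$

*Proof.* By Theorem 1, it suffices to prove that $\tilde\mu-\mu_n=O_*(\rho_n^{1/2})$ and $R_n(\tilde\mu)\le\Lambda_n(v)+o(\rho_n)$. Adding a constant to $\psi$ changes nothing, so assume $E\psi(\varepsilon_1)=0$. Put $e_t=\psi(\varepsilon_t)/\gamma$.

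*Step* 1: *expansion of $y$.* Let $\delta_t=\hat X_{t+1}-\mu_t=z_t^{\rm T}b_K^\circ-r_t^K$, with $b_K^\circ=O_*\{(K/n)^{1/2}\}$ as in Lemma 2. By (2), $N^{-1}\sum\delta_t^2=O_*(K/n)$.

Since $\psi$ and $\psi'$ are Lipschitz, the quantities $\bar\psi$, $\hat\gamma-\gamma$, $\hat\gamma^{-1}-\gamma^{-1}$ and $\hat v-v$ are all $O_*\{(K/n)^{1/2}\}$. Here we use that $\hat\gamma\ge1/n$ always, and that $\hat\gamma\ge\gamma/2$ outside an event whose probability is smaller than any power of $1/n$.

By Lemma 1(i) and a union bound, $\max_t|z_t|^2=O_*(n^{1/3})$. Hence
$$\Big(N^{-1}\sum\delta_t^4\Big)^{1/2}=O_*(n^{1/6}K/n+B_K)=O_*(n^{-1/2}).$$
Taylor's formula gives
$$\hat\gamma(\hat X_{t+1}+\hat e_{t+1}-\mu_t)=\psi(\varepsilon_{t+1})+(\hat\gamma-\gamma)\delta_t-\{\psi'(\varepsilon_{t+1})-\gamma\}\delta_t-\bar\psi+O(\delta_t^2).$$
Multiply by $\hat z_t$ and average. By Bessel's inequality, the second and last terms contribute $O_*(n^{-1/2})$. The fourth contributes $O_*(K/n)$, because $N^{-1}\sum z_t=O_*\{(K/n)^{1/2}\}$. For the third, Burkholder's inequality gives
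$$N^{-1}\sum z_tz_t^{\rm T}\{\psi'(\varepsilon_{t+1})-\gamma\}=O_*(Kn^{-1/2}),\qquad N^{-1}\sum z_tr_t^K\{\psi'(\varepsilon_{t+1})-\gamma\}=O_*\{(KB_K/n)^{1/2}\},$$
so it too contributes $O_*(n^{-1/2})$. With Lemma 3,
$$y=y^0+O_*(n^{-1/2}),\qquad y^0=\theta(K)+N^{-1/2}\xi^e .$$

*Step* 2: *shrinkage.* The map $S_\tau(y)=(1-\tau/|y|^2)_+y$ is Lipschitz with constant $2$, both in $y$ and in $\tau^{1/2}$. Let $\tilde y^0$ be computed like $\tilde y$, from $y^0$ and $\tau_b=(1+b^{-1/4})d_bv/N$. By Step 1, $\tilde y-\tilde y^0=O_*(n^{-1/2})$.

By Lemma 1(iv), the event
$$\big||\xi^e_{I_b}|^2-d_bv\big|\le b^{-1/4}d_bv,\qquad|\theta_{I_b}^{\rm T}\xi^e_{I_b}|\le b^{-1/4}|\theta_{I_b}|(d_bv)^{1/2}$$
fails with probability $O(b^{-p})$ for every $p$. On this event, and for $b$ above an absolute constant, Lemma A1 in the Appendix applies with $\eta=2b^{-1/4}$. In every case,
$$|\tilde y^0_{I_b}-\theta_{I_b}|\le N^{-1/2}|\xi^e_{I_b}|+\tau_b^{1/2}=O_*\{(b/n)^{1/2}\}.$$
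The first few blocks and the failures therefore contribute $O_*(1/n)$ in total to the squared error. With $K'=\lfloor K^{1/2}\rfloor^2$, we obtain
$$|\tilde y^0-\theta(K)|^2+B_K\le\sum_b(1+Cb^{-1/4})\min_{w}\{(1-w)^2|\theta_{I_b}|^2+w^2d_bv/N\}+B_{K'}+O_*(1/n).\tag8$$

Take weights $w_j$ that attain (7) to within $1/n$, and note that $\Lambda_n(v)=O(\rho_n)$. In block $b$, use the largest of its weights. The bias term is then at most $\sum_{j\in I_b}(1-w_j)^2\theta_j^2$. By monotonicity, the variance term is at most $(d_b/d_{b-1})\sum_{j\in I_{b-1}}w_j^2v/N$. Any fixed number of blocks contributes $O(1/n)=o(\rho_n)$.

Also $w_{K'}^2=O(n\rho_n/K)\to0$, so $B_{K'}\le\{1+o(1)\}\sum_{j>K'}(1-w_j)^2\theta_j^2$. Thus the right side of (8) is at most $\Lambda_n(v)+o(\rho_n)+O_*(1/n)$.

*Step* 3: *the forecast.* We have $\tilde\mu-\mu_n=V^{\rm T}z_n-r_n^K$, where
$$V=(T^{\rm T})^{-1}\{\tilde y-T^{\rm T}\theta(K)\}$$
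is $\mathscr F_{n-2K}$-measurable. By Lemmas 3 and 1(i),
$$T^{\rm T}\theta(K)=N^{-1}\sum\hat z_t(\mu_t-r_t^K)=\theta(K)+O_*(n^{-1/2}).$$
Step 2 and Lemma 1(ii) now give $V=O_*(\rho_n^{1/2})$ and $E|V|^2+B_K\le\Lambda_n(v)+o(\rho_n)$. Lemma 1(iii) yields both required statements. □

### 4·3. *The efficiency bound*

Fix $\beta>3/2$, $Q>0$ and $M>1$, and let $K=\lfloor n^{1/3}\rfloor$. Define
$$\mathscr S=\Big\{a\in\mathscr A(M):\sum_jj^{2\beta}\theta_j^2\le Q\Big\},\qquad \Pi_n(v)=\{(2\beta+1)Q\}^{1/(2\beta+1)}\Big\{\frac{\beta v}{(\beta+1)n}\Big\}^{2\beta/(2\beta+1)}.$$

THEOREM 4. (i) *For every estimating function $\psi$,*
$$\sup_{\mathscr S}R_n(\hat\mu_{\hat k_\psi})\le\{1+o(1)\}\Pi_n(v).$$

(ii) *Suppose that $f$ is absolutely continuous and $\mathcal I=\int f'^2/f<\infty$. With $f$ held fixed,*
$$\inf_{\hat k}\sup_{\mathscr S}R_n(\hat\mu_{\hat k})\ \sim\ \inf_g\sup_{\mathscr S}R_n(g)\ \sim\ \Pi_n(1/\mathcal I),$$
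*where the first infimum is over all selectors and the second over all forecasts.*

The selector $\hat k_\psi$ does not involve $\beta$, $Q$ or $M$. If $-f'/f$ is itself an estimating function, as it is for normal innovations, one selector is thus asymptotically minimax over all these classes at once.

*Proof.* (i) On $\mathscr S$ we have $B_k\le Qk^{-2\beta}$. So A3 holds with $\rho_n=Cn^{-2\beta/(2\beta+1)}$ along every sequence in $\mathscr S$. The weights $w_j=\{1-(j/m)^\beta\}_+$ give
$$\Lambda_n(v)\le Qm^{-2\beta}+\frac{vm}{n}\,\frac{2\beta^2}{(\beta+1)(2\beta+1)}.$$
The minimum over $m$ is $\Pi_n(v)$. Apply Theorem 3.

(ii) Put $\ell=-f'/f$. For smooth, compactly supported $\psi$ we have $\gamma=E\{\psi(\varepsilon_1)\ell(\varepsilon_1)\}$. So $v(\psi)\to1/\mathcal I$ as $\psi\to\ell$ in $L^2(f)$, and (i) gives the upper bound. It remains to bound the risk of an arbitrary forecast $g$ from below.

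*The prior.* Put $\epsilon=1/(n\mathcal I)$, and let $m$ be the integer part of $\{(\beta+1)(2\beta+1)Q/(\beta\epsilon)\}^{1/(2\beta+1)}$. Then $m=o(n^{1/4})$ and $\Pi_n(1/\mathcal I)\sim\epsilon m\beta/(\beta+1)$. Fix a small $\eta>0$. For $\eta m<j\le(1-\eta)m$, let
$$a_j=s_j\omega_j/\sigma,\qquad s_j^2=\epsilon\{(m/j)^\beta-1\},$$
and let all other $a_j$ vanish. The $\omega_j$ are independent, with a common smooth, compactly supported density of mean zero, variance one and Fisher information at most $1+\eta$.

We have $\sum j|a_j|=O(m^2n^{-1/2})\to0$. So $a\in\mathscr A(M)$ for large $n$, and $B_k\le\{\sigma^2+o(1)\}\sum_{j>k}a_j^2$ uniformly in $k\ge0$. Summation by parts gives
$$\sum j^{2\beta}\theta_j^2\le\{1+o(1)\}\sum j^{2\beta}s_j^2\omega_j^2 .$$
The right side converges in probability to a constant smaller than $Q$. Hence the prior probability of $\mathscr S$ tends to one.

*The initial values.* Let $P$ be the joint law of $(a,X_1,\dots,X_n)$ under the prior conditioned on $\mathscr S$. Let $P'$ be the law under the unconditioned prior, with $X_t=\varepsilon_t$ for $t\le m$ and the autoregression run afterwards.

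We have $\int|f(x-u)-f(x)|\,dx\le|u|\mathcal I^{1/2}$ and $E|\mu_t|=O\{(m/n)^{1/2}\}$. Coupling the first $m$ observations one at a time shows that the total variation distance between $P$ and $P'$ is $O(m^{3/2}n^{-1/2})+o(1)\to0$.

Under both laws, $\mu_n=O_*\{(m/n)^{1/2}\}$. Clipping $g$ at $\pm A(m/n)^{1/2}$ therefore increases its Bayes risk under $P$ by at most $CA^{-2}m/n$. The clipped forecast has the same Bayes risk under $P$ and $P'$, up to $o(m/n)$. As $A$ is arbitrary, it suffices to treat bounded $g$ under $P'$.

*The information inequality.* Work under $P'$, and restrict all vectors to the indices $\eta m<j\le(1-\eta)m$. Let $x=(X_{n+1-j})$ and $\bar\varepsilon=(\varepsilon_{n+1-j})$, so that $\mu_n=a^{\rm T}x$. With $\pi$ the prior density, the gradient in $a$ of the joint log density is
$$S_j=\partial_j\log\pi(a)+\sum_{t=m}^{n-1}X_{t+1-j}\,\ell(\varepsilon_{t+1}).$$
Let $D$ be diagonal with $D_j=\{(1+\eta)/s_j^2+n\mathcal I\}^{-1}$, which is of order $1/n$. Let $\mathcal G=\{\max_{t\le n}|X_t|\le n^{1/16}\}$, whose probability tends to one, and put $u=Dx\,1_{\mathcal G}$.

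Both $g$ and $u$ are bounded functions of the data alone. Integration by parts in $a$ gives
$$E\{(g-\mu_n)u^{\rm T}S\}=E(u^{\rm T}x)=\{1+o(1)\}\sigma^2\sum D_j.\tag9$$

Write $S=S^0+S^1$, where $S^1$ collects the terms with $t\ge n-m$. By martingale orthogonality,
$$E(S_j^0)^2\le\{1+o(1)\}\sigma^2/D_j,\qquad E|S^1|^2=O(m^2).$$
On $\mathcal G$ we have $|x-\bar\varepsilon|=O(m^{3/2}n^{-7/16})\to0$ and $|x|\le m^{1/2}n^{1/16}$. Hence $u^{\rm T}S$ differs from $1_{\mathcal G}\bar\varepsilon^{\rm T}DS^0$ by $o\{(m/n)^{1/2}\}$ in $L^2$. Since $\bar\varepsilon$ is independent of $S^0$,
$$E(u^{\rm T}S)^2\le\{1+o(1)\}\sigma^4\sum D_j .$$
By (9) and the Cauchy–Schwarz inequality,
$$E(g-\mu_n)^2\ge\{1-o(1)\}\sum D_j\ge\frac{1-o(1)}{1+\eta}\,\epsilon\sum_{\eta m<j\le(1-\eta)m}\{1-(j/m)^\beta\}.$$
Letting $n\to\infty$ and then $\eta\to0$ completes the proof. □

## 5. IMPORTANT SPECIAL CASES

COROLLARY 1. *Fix a process of infinite order, let $K=\lfloor n^{1/3}\rfloor$, and put $\kappa_n=R_n(\hat\mu_{\hat k_\psi})/L_n$.*

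(i) *If $v\le\sigma^2$, then $\limsup\kappa_n\le1$ and $\liminf\kappa_n\le(v/\sigma^2)^{2/3}$.*

(ii) *If $B_k\sim ck^{1-p}$ for some $c>0$ and $p>3$, then*
$$\limsup\kappa_n\le\frac{(p-1)\pi}{p^2\sin(\pi/p)}\Big(\frac v{\sigma^2}\Big)^{1-1/p},$$
*and the first factor is smaller than one.*

(iii) *If $\log B_k\sim-\lambda k$ for some $\lambda>0$, then $\limsup\kappa_n\le v/\sigma^2$.*

*Proof.* By Theorem 3, $\kappa_n\le\Lambda_n(v)/L_n+o(1)$. Extend $L_n$ to real arguments as $L(x)$, and put $s=\sigma^2/v$. Weights in $\{0,1\}$ give $\Lambda_n(v)\le L(sn)$.

(i) The function $L$ decreases, which gives the first claim. For $s>1$, if $L(sx)\ge s^{-2/3}L(x)$ held for all large $x$, then $x^{2/3}L(x)$ could not tend to zero, contrary to §2·2. Since $xL(x)$ increases, rounding $x$ to an integer does not affect the limiting ratios.

(ii) Take $w_j=\{1+(j/j_0)^p\}^{-1}$ with $j_0^p=(p-1)cn/v$. Summation by parts and dominated convergence give
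$$\Lambda_n(v)\le\{1+o(1)\}\frac{vj_0}{n}\int_0^\infty\frac{dx}{1+x^p}=\{1+o(1)\}\frac{vj_0}{n}\,\frac{\pi/p}{\sin(\pi/p)}.$$
Direct minimization gives $L_n\sim\{p/(p-1)\}\sigma^2j_1/n$, where $j_1^p=(p-1)cn/\sigma^2$. Divide the two expressions. The last claim follows from $\sin x>x(1-x/\pi)$ on $(0,\pi)$.

(iii) Here $L(x)\sim\sigma^2\log x/(\lambda x)$. □

Case (ii) covers partial autocorrelations asymptotic to a multiple of $j^{-p/2}$, $p>4$. There Shibata's bound is beaten even with normal innovations and $\psi(x)=x$; for $p=5$ the factor is about $0{\cdot}855$. Case (iii) covers causal, invertible ARMA processes with a nontrivial moving average part.

For any non-normal $f$ with finite Fisher information, $1/\mathcal I<\sigma^2$, so some $\psi$ has $v<\sigma^2$. By (i), the corresponding selector is asymptotically no worse than Shibata's bound at every process of infinite order. At every such process it is also better by a fixed factor along a subsequence.

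## 6. APPLICATION: ASYMMETRIC LAPLACE INNOVATIONS

Consider the centred asymmetric Laplace density with skewness parameter $\kappa$, as used by Pandhare and Ramanathan (2018). It satisfies A1. If its two exponential rates are $\lambda_1$ and $\lambda_2$, then
$$\lambda_1/\lambda_2=\kappa^2,\qquad\mathcal I=\lambda_1\lambda_2,\qquad\sigma^2=\lambda_1^{-2}+\lambda_2^{-2}.$$
Thus $\sigma^2\mathcal I=\kappa^2+\kappa^{-2}$. The score is a step function, and its smooth approximations have $v/\sigma^2$ arbitrarily near $(\kappa^2+\kappa^{-2})^{-1}$.

For an ARMA process as in Corollary 1(iii), the limiting ratio of risk to Shibata's bound can therefore be brought below any number exceeding $1/2$ in the symmetric case. For $\kappa=2$, the value in their simulations, the corresponding number is $4/17$.

## 7. CONCLUSIONS

Focusing improves on the best fixed order, and hence on AIC wherever AIC is efficient in the usual sense. The gain requires the selector to see the forecast origin, and the classical FIC does not realize it. With a regularized reference, selecting one least squares autoregression is as good, to first order, as shrinkage based on $M$-estimators. The estimating function does matter, but it need only enter the criterion and not the candidate fits.

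## 8. DISCUSSIONS

The reference $\tilde\mu$ is itself as good a forecast as $\hat\mu_{\hat k_\psi}$. The content of Theorems 1 and 4 is that the restriction to a single fitted model costs nothing, so that no efficiency theory for order selection can rest on that restriction alone. For the same reason, the selected order should not be read as an estimate of the memory of the process. It is an order that suits one forecast origin.

The results are asymptotic, and we make no claim about moderate samples. The function $\psi$ is fixed in advance, and we do not treat its estimation from the data. For a process of finite order, $n\rho_n$ may diverge arbitrarily slowly in Theorem 3, so the risk is $O(1/n)$. We do not determine the constant in that case.

## APPENDIX

*Proof of Lemma* 1. We use two standard inequalities. For martingale differences $Y_t$ and $q\ge2$, Burkholder's inequality gives $\|\sum Y_t\|_q\le C_q(\sum\|Y_t\|_q^2)^{1/2}$. Under A1, the inequality of Whittle (1960) gives
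$$\sum b_{ij}(\varepsilon_i\varepsilon_j-E\varepsilon_i\varepsilon_j)=O_*\Big\{\Big(\sum b_{ij}^2\Big)^{1/2}\Big\}.$$

(i) The first claim is Burkholder's inequality. The matrix of the quadratic form $|z_{t,I}|^2$ is $\sigma^{-2}$ times a projection of rank $|I|$, which gives the second. The sum of $\varepsilon_{t-i}W_t$ over $l$ times is a quadratic form whose matrix has norm $(lEW_t^2)^{1/2}/\sigma$. Summing against the $c_j$ gives the same bound for $X_{t-i}W_t$. Finally, $z_t(k)$ is the image of $x_t(k)$ under a matrix of bounded operator norm.

(ii) By (i), $G_k-\mathrm{Id}=O_*(kn^{-1/2})$. So $|G-\mathrm{Id}|\le1/4$ outside an event whose probability is smaller than any power of $1/n$.

When this inequality holds, let $T(s)$ be the Cholesky factor of $\mathrm{Id}+s(G_k-\mathrm{Id})$. Then $T(s)^{-1}T'(s)$ is the lower triangular part, with halved diagonal, of $T(s)^{-1}(G_k-\mathrm{Id})\{T(s)^{\rm T}\}^{-1}$. Integrating gives $|T_k-\mathrm{Id}|\le2|G_k-\mathrm{Id}|$, and the bounds for the inverses follow.

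To handle the exceptional event, it suffices to show that the least eigenvalue $\lambda$ of $\sum x_t(K)x_t(K)^{\rm T}$ satisfies $1/\lambda=O_*(n^4)$. For a unit vector $u$, the coefficients of $\varepsilon_t,\dots,\varepsilon_{t-K+1}$ in $u^{\rm T}x_t(K)$ have norm at least $1/(1+M)$. So, given $\mathscr F_{t-K}$, this variable has a density bounded by $CK^{1/2}$. Use $J=\lfloor N/K\rfloor$ times spaced $K$ apart, and an $s^2$-net of the unit sphere. For $s\le n^{-2}$,
$$P(\lambda\le s^2)\le(3/s^2)^K(CK^{1/2}s)^J+P\{\max_t|x_t(K)|>1/s\}.$$
Since $J/K\to\infty$, the right side is at most $C_qs^q$ for every $q$ and all large $n$. This proves the claim.

(iii) Each coordinate of $E\{x_t(K)\mid\mathscr F_{t-2K}\}$ is $O_*(\sum_{j>K}|c_j|)=O_*(1/K)$, so $\bar z_t=O_*(K^{-1/2})$. The vector $z_t-\bar z_t$ is linear in the later innovations, with covariance at most the identity. Conditioning and (i) give the bound on $V^{\rm T}z_t$.

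Put $\bar r=E(r_n^K\mid\mathscr F)=O_*(B_K^{1/2})$. Since $E(z_nr_n^K)=0$,
$$E(z_nz_n^{\rm T}\mid\mathscr F)=\mathrm{Id}+\bar z_n\bar z_n^{\rm T}-E(\bar z_n\bar z_n^{\rm T}),\qquad E(z_nr_n^K\mid\mathscr F)=\bar z_n\bar r-E(\bar z_n\bar r).$$
Expanding the square gives (3).

(iv) The first claim follows from Burkholder's inequality and (i). Let $Y_t=N^{-1/2}\sum_{s<t}z_{s,I}e_{s+1}$, the sum being restricted to the window. Then
$$|\xi_I^e|^2=N^{-1}\sum|z_{t,I}|^2e_{t+1}^2+2N^{-1/2}\sum e_{t+1}z_{t,I}^{\rm T}Y_t .$$
The first term is $v|I|+O_*(|I|^{1/2})$ by (i). By (iii), $z_{t,I}^{\rm T}Y_{t-2K}=O_*(|I|^{1/2})$. Also
$$z_{t,I}^{\rm T}(Y_t-Y_{t-2K})=O_*\{|I|(K/n)^{1/2}\}=O_*(|I|^{1/2}).$$
Burkholder's inequality now bounds the second term by $O_*(|I|^{1/2})$. □

LEMMA A1. *Let $0<\eta\le1/8$ and $\tau>0$. If the vectors $\theta$ and $e$ satisfy $(1-\eta)\tau\le|e|^2\le\tau$ and $|\theta^{\rm T}e|\le\eta|\theta|\tau^{1/2}$, then, for an absolute constant $C$,*
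$$|S_\tau(\theta+e)-\theta|^2\le(1+C\eta)\min_w\{(1-w)^2|\theta|^2+w^2\tau\}.$$

*Proof.* By scaling, take $\tau=1$. Put $s=|\theta|$, $w=(1-|\theta+e|^{-2})_+$ and $w^*=s^2/(1+s^2)$. The minimum on the right equals $w^*$. The left side is at most
$$(1+\eta)\{(1-w)^2s^2+w^2\}=(1+\eta)\{w^*+(1+s^2)(w-w^*)^2\}.$$
Now $|\theta+e|^2=1+s^2+u$, with $-\eta(1+2s)\le u\le2\eta s$.

If $s\le\eta^{1/2}$, then $w$ and $w^*$ both lie in $[0,s^2+2\eta s]$, so $|w-w^*|\le3\eta^{1/2}s$. If $s>\eta^{1/2}$, then $|u|\le2\eta(1+s^2)$ gives $|w-w^*|\le4\eta/(1+s^2)$. In both cases $(1+s^2)(w-w^*)^2\le C\eta w^*$. □
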